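# Beyond Bellman Completeness: Two-Layer Fitted Q-Iteration Can Fail from Constant to Linear Width at Log-Log Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2024) gave deterministic environments in which return-conditioned supervised learning (RCSL) needs a two-layer ReLU network of constant width, while Bellman completeness needs width linear in the number of states $n$. Completeness is only a sufficient condition, so their theorem leaves open whether dynamic programming actually fails. We prove that it can. We construct a deterministic discounted MDP with scalar states, two actions, in-degree at most four and a two-neuron optimal $Q$-function. The dataset lists every transition once, and three-neuron RCSL is optimal on it. Fitted $Q$-iteration, started from the constant $1$ with clipped targets and globally solved regressions, never earns more than 1% of the optimal return. This holds for every sequence of widths between an absolute constant and $\Omega(n)$, even an adaptively chosen one, and it needs an effective horizon of only $H=O(\log\log n)$. A complementary upper bound shows that, in this setting, the worst-case width needed for small constant value error is $\exp(\exp(\Theta(H)))$.

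## 1 Introduction

Many off-policy reinforcement learning (RL) algorithms perform dynamic programming (DP) by repeatedly regressing a $Q$-network onto its own Bellman backup. The usual guarantees for this procedure, fitted $Q$-iteration (FQI), assume *Bellman completeness*: the backup of every network in the class lies in the class (Munos & Szepesvári, 2008; Chen & Jiang, 2019). Return-conditioned supervised learning (RCSL) performs no backups and makes no such assumption.

Zhou et al. (2024, Theorem 1) measured this difference in neurons. In their LinearQ environments, two-layer networks of constant width represent both $Q^*$ and the RCSL policy, while completeness requires width $\Omega(|\mathcal S|)$. However, their theorem concerns an assumption, and the failure of $Q$-learning itself appears only in simulations. LinearQ also has horizon $|\mathcal S|$, so the bound does not tell apart the effect of many states from that of a long horizon.

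We therefore ask: *does DP itself need linear width, and how short can the horizon be when it does?* We answer both questions for two-layer networks on scalar states, the architecture of Zhou et al. We study discounted FQI with clipped targets. The dataset contains every transition and each regression is solved globally, so neither sampling error nor poor optimization can explain a failure.

Our contributions are as follows.

1. We construct a deterministic MDP on which FQI, started from the constant $1$, fails at every iteration for every sequence of widths between an absolute constant and $\Omega(|\mathcal S|)$. The reward and $Q^*$ need two neurons, and RCSL needs three.
2. The construction has uniform data, in-degree at most four and effective horizon $O(\log\log|\mathcal S|)$. The failing widths are therefore doubly exponential in the horizon.
3. We show that, at bounded in-degree, this horizon is optimal up to a constant factor for value error, and up to a factor $O(\log\log\log|\mathcal S|)$ for policy error.

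### 1.1 Related Work

**Divergence with function approximation.** Classical counterexamples fix a small approximator and exhibit an MDP on which it diverges (Baird, 1995; Boyan & Moore, 1995; Tsitsiklis & Van Roy, 1996). We borrow two ideas from this period. Regression can overshoot its targets (Gordon, 1995), and maximizing over actions selects upward errors (Thrun & Schwartz, 1993). The new difficulty is that a wide network can remove any given overshoot with a few neurons, and one MDP must defeat all widths. Experiments on network size have pointed in both directions (van Hasselt et al., 2018; Fu et al., 2019).

**Representation complexity.** Dong et al. (2020) give scalar-state MDPs in which shallow networks need width exponential in the horizon. Zhu et al. (2023) and Feng & Zhong (2023) obtain related circuit separations. In those lower bounds the optimal value function or policy is hard to represent. Here both are trivial to represent, yet the failing widths are doubly exponential.

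**Learning without completeness.** Realizability and coverage do not ensure sample-efficient offline RL (Wang et al., 2021; Foster et al., 2022). Those lower bounds are statistical and do not apply once every transition is known. Positive results modify the algorithm, for example by tournaments (Xie & Jiang, 2021) or reweighting (van der Laan & Kallus, 2025). Our upper bound is included to certify tightness. It adapts the observation of Błasiok et al. (2024) that the optimal loss can drop substantially at only a few network sizes.

## 2 Preliminaries

**MDPs.** We consider deterministic MDPs with a finite state space $\mathcal S\subset\mathbb R$ of size $n$, actions $\mathcal A=\{0,1\}$, initial distribution $\mu$ and rewards $r(s,a)\in[0,1]$. Transitions are given by $\mathcal T:\mathcal S\times\mathcal A\to\mathcal S\cup\{\bot\}$, where $\bot$ ends the episode and always has value zero. The discount is $\gamma<1$ and the effective horizon is $H=1/(1-\gamma)$. We write $J(\pi)$ for the expected discounted return and $J^*$ for its optimum.

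**Data.** The dataset contains each state-action pair once, with its reward and successor. Accordingly,
$$\langle f,g\rangle=\frac1{2n}\sum_{s,a}f(s,a)g(s,a),\qquad \|f\|^2=\langle f,f\rangle .$$
The *in-degree* is $\max_{s'\in\mathcal S}|\mathcal T^{-1}(s')|$. For uniform data it plays the role of the one-step concentrability coefficient.

**Networks.** As in Zhou et al. (2024), $\mathcal F_m$ is the class of functions
$$f(s,a)=c+\sum_{i=1}^m w_i\,\mathrm{ReLU}(\alpha_i s+\beta_i a+c_i)$$
with unrestricted real parameters. A *spline* is a continuous piecewise linear function on $\mathbb R$, and a *kink* is a point where its slope changes. We use two facts.

- **(P1)** If $f\in\mathcal F_m$, then each slice $f(\cdot,a)$ has at most $m$ kinks.
- **(P2)** If splines $\psi,\psi_0,\psi_1$ have at most $m-6$ kinks in total, then $\psi(s)+\psi_a(s)$ agrees on $\mathcal S\times\mathcal A$ with a member of $\mathcal F_m$.

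For (P2), each spline takes one neuron per kink and two for its affine part. A neuron is restricted to action $a_0$ by subtracting a large multiple of $|a-a_0|$ from its input, and this term is affine in $a\in\{0,1\}$.

### 2.1 Fitted Q-Iteration

**Definition 1 (FQI run).** A run with widths $m_1,m_2,\dots$ from $Q_0$ is any sequence $Q_k\in\mathcal F_{m_k}$ such that
$$\|Q_k-y_k\|^2\le\inf_{f\in\mathcal F_{m_k}}\|f-y_k\|^2+\frac1{m_k},$$
where
$$y_k(s,a)=r(s,a)+\gamma V_{k-1}(\mathcal T(s,a)),\qquad V_k(s)=\mathrm{clip}_{[0,1]}\max_aQ_k(s,a).$$
We write $\pi_k$ for any greedy policy of $Q_k$.

Exact minimizers, with any tie-breaking, are a special case.

### 2.2 Return-Conditioned Supervised Learning

MLP-RCSL (Zhou et al., 2024) receives triples $(s,g,a)$, where $g$ is the return-to-go. It fits a two-layer network from $(s,g)$ to $a$ by least squares, and acts by rounding the output at the desired return. In our construction the return-to-go of $(s,a)$ equals $r(s,a)$ under every continuation, so the dataset above determines the triples.

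## 3 Understanding How Much Width Dynamic Programming Needs

We first show that the linear separation holds for the behavior of FQI itself. We then show that the horizon of the construction is essentially as short as possible.

### 3.1 Insight 1: FQI can fail at every width from constant to linear

**Theorem 1.** There are absolute constants $m_*\in\mathbb N$ and $c>0$, and deterministic MDPs $\{\mathcal M^L\}_{L\ge2}$, such that the following hold for every discount with $H\ge100(2\log_2L+15)$.

(i) $\mathcal M^L$ has $n=\Theta(2^L)$ states, in-degree at most $4$, and $\mu(s)\le4/n$ for all $s$.

(ii) $r=Q^*\in\mathcal F_2$ and $J^*=1/2$.

(iii) At every width at least $3$, every least-squares solution of MLP-RCSL is optimal when conditioned on $J^*$.

(iv) Every FQI run from $Q_0\equiv1$ whose widths all lie in $[m_*,cn]$ satisfies, for all $k\ge1$,
$$J(\pi_k)\le J^*/100\qquad\text{and}\qquad\|Q_k-Q^*\|\ge0.3 .$$

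**Remark 1.** Part (iv) covers all width sequences in the stated range. It includes fixed, growing and random widths, and widths selected by penalizing the number of neurons. The upper end has the right order: by (P2), width $2n+2$ interpolates any target, and exact FQI then becomes tabular value iteration.

**Remark 2.** Some condition on $Q_0$ is unavoidable, since $Q^*$ is a fixed point. The same failure occurs from the all-zero network if rewards and values are measured in $[-1,0]$. To see this, subtract $1$ from the rewards of terminating pairs and $1-\gamma$ from all others. Every return, target and iterate then drops by exactly $1$.

**Remark 3.** The proof of (iv) uses the architecture only through (P1) and (P2). It therefore also covers networks with one output per action, which Zhou et al. use in their LinearQ simulations.

**Proof idea.** The full proof is in Appendix A. Consider seven equally spaced sites with targets
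$$0,\ 0,\ A,\ 0,\ A,\ 0,\ 0,$$
where the middle site, the *hub*, contains few states. A tent with three kinks fits the other six sites but predicts $2A$ at the hub. Avoiding the overshoot takes a fourth kink.

We place $2^j$ such gadgets at each scale $j\le L$. At any width in the range, some scale is mostly fitted while the next is not. A fourth kink at the former scale would be better spent on the latter, so most hubs of the former overshoot. Adding neurons only changes which scale this is.

A binary tree of actions takes the maximum over all scales in $O(\log L)$ steps and feeds it back as the next amplitude $A$. Hence a horizon of order $\log L$ sustains the error forever.

### 3.2 Insight 2: The horizon cannot be much shorter

**Theorem 2.** Consider an MDP as in Section 2 with in-degree at most $C$, $\mu(s)\le C/n$ for all $s$, $Q^*\le1$ and $Q^*\in\mathcal F_\kappa$, where $\kappa\ge1$. Fix an integer $i\ge1$ and let $N=\lceil6(2C/\gamma)^{2i}\rceil$. Run FQI from any $Q_0$, drawing each width independently of the past and uniformly from $\{22^j\kappa:0\le j<N\}$. Then for all $k\ge i$,
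$$\mathbb E\|Q_k-Q^*\|\le2\gamma^i\qquad\text{and}\qquad\mathbb E[J^*-J(\pi_k)]\le5H\gamma^i .$$

Clipping a network to a band around $Q^*$ increases its width by at most a constant factor. At a random width, such an increase rarely reduces the loss by much, so the fitted network can rarely leave a band that contains its targets. Appendix B proves the theorem and the following consequence.

**Corollary 1.** Consider the MDPs of Theorem 2 with $C=4$, $Q^*\in\mathcal F_2$ and effective horizon $H$. Let $m(H)$ be the least $m$ for which some rule choosing widths in $[m_*,m]$ guarantees, on each of these MDPs, that FQI from $Q_0\equiv1$ reaches $\mathbb E\|Q_k-Q^*\|\le0.1$. Then
$$m(H)=\exp(\exp(\Theta(H)))\qquad\text{as }H\to\infty .$$
Moreover, within this class, the value error in Theorem 1(iv) requires $H=\Omega(\log\log n)$. A constant policy error for all width sequences in $[m_*,cn]$ requires $H=\Omega(\log\log n/\log\log\log n)$.

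## 4 Conclusion

The linear width separation of Zhou et al. (2024) extends from Bellman completeness to the policies that FQI outputs. It persists with uniform data, bounded in-degree and adaptive widths, down to a doubly logarithmic horizon and essentially no further.

Our results are asymptotic, and the constants are large and unoptimized. They do not address deeper networks, weight penalties or gradient training. Theorem 2 also varies the width between iterations. We leave open whether a single MDP of constant horizon and bounded in-degree can defeat every *fixed* width in $[m_*,cn]$.

## A Supplementary Results for Section 3.1

### A.1 Counter-Example

**Codewords.** For $0\le j\le L$, let $\rho(j)=1+\min(j,L-j)$ and $\beta(j)=\lfloor\log_2\rho(j)\rfloor$. The codeword of $j$ is the concatenation of:

1. the bit $1$;
2. the bit $\mathbf 1\{j>L/2\}$;
3. $\beta(j)$ zeros followed by the binary expansion of $\rho(j)$, which is the code of Elias (1975);
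4. twelve zeros.

Its length is $d(j)=2\beta(j)+15$, and $|d(j+1)-d(j)|\le2$. The codewords are prefix-free, with or without the final zeros.

**States.** Let $n_0=2^{L+36}$. The states are divided into *sites* of three kinds.

- The *start site* has $n_0$ states, and $\mu$ is uniform on it.
- Each proper prefix $v$ of a codeword has a *relay site* $X_v$ with $4^{-|v|}n_0$ states. We call $X_\emptyset$ the *root*.
- Each *scale* $j\in\{0,\dots,L\}$ has $2^j$ *gadgets*. A gadget has seven sites, in the order foot, foot, shoulder, hub, shoulder, foot, foot. Each foot and shoulder has $w_j=4^{12-d(j)}2^{-j}n_0$ states. The hub has $4^{-12}w_j$ states.

All sizes are powers of two. They are integers because a hub has size $2^{L-j+6}/16^{\beta(j)}$ and $16^{\beta(j)}\le(1+L-j)^4\le2^{L-j+6}$.

If $v$ is the codeword of $j$, let $X_v$ be the union of the hubs of scale $j$. Then $|X_v|=4^{-|v|}n_0$ for every prefix $v$ of a codeword. We call $|v|$ the *depth* of $X_v$.

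Let $E$ be the set of all gadget states. The unpadded codewords have length at least $3$, so Kraft's inequality gives $\sum_j4^{12-d(j)}\le1/8$. Hence $|E|\le n_0$. The relays have at most $\sum_d2^d4^{-d}n_0=2n_0$ states. Thus
$$2n_0\le n\le4n_0 .$$

**Positions.** The start site has position $0$. The other sites have positions $2,3,4,\dots$, with the relays first and then the gadgets, one after another and scale by scale. The states of a site at position $x$ are distinct points of $[x,x+1/n]$.

**Rewards and destinations.** Action $0$ at a start state earns $1/2$. All other rewards are zero. The following pairs have a *destination* $Z(s,a)$, which contains their successor. All other pairs terminate.

| State | Action | Destination |
|---|---|---|
| start | $1$ | root |
| root | $0$ | root |
| shoulder | either | root |
| relay $X_v$ | $a$, if $va$ is a prefix of a codeword | $X_{va}$ |

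At most $4|Z|$ pairs have any given destination $Z$. For the root the count is at most $n_0+n_0+2|E|$, and for $X_{va}$ it is $|X_v|=4|X_{va}|$.

**Successors.** Write $V[X]$ for the average of $V$ over $X$. Given $Q$, let $V=\mathrm{clip}_{[0,1]}\max_aQ$, and let $y$ be the corresponding FQI target. The *averaged target* $\bar y$ is obtained from $y$ by replacing $V(\mathcal T(s,a))$ with $V[Z(s,a)]$ at every nonterminating pair. Both targets take values in $[0,1]$.

We choose successors so that networks of width well below $n$ can barely distinguish the two targets.

**Lemma 1.** There is a choice of $\mathcal T(s,a)\in Z(s,a)$ with in-degree at most $4$ and the following property. For all integers $1\le M\le n$ and all $Q,g\in\mathcal F_M$ with $\|g\|\le3$,
$$|\langle g,y-\bar y\rangle|\le27(M/n)^{1/6}.$$

*Proof.* For each destination, fill an urn with four copies of each of its states. Draw the successors without replacement, independently across destinations. The in-degree is then at most $4$.

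Let $\mathcal I_M$ be the family of unions of at most $2M+2$ runs of consecutive states. Counting endpoints gives $|\mathcal I_M|\le\sum_{i\le8M}\binom{8n}{i}\le(en/M)^{8M}$. For $U,U'\in\mathcal I_M$ and an action $a$, define
$$\Delta(U,U',a)=\sum_{s\in U:\,\mathcal T(s,a)\ne\bot}\left(\mathbf 1\{\mathcal T(s,a)\in U'\}-\frac{|U'\cap Z(s,a)|}{|Z(s,a)|}\right).$$

A centered sum of $q$ draws without replacement from a $[0,1]$-valued population has moment generating function at most $e^{q\lambda^2/8}$ (Hoeffding, 1963, Theorem 4 with Hoeffding's lemma). The urns are independent and $\Delta$ involves at most $n$ draws. Hence $\Pr(|\Delta|>n\theta)\le2e^{-2n\theta^2}$.

Take $\theta_M=6(M/n)^{1/3}$. Since $\ln(en/M)\le3(n/M)^{1/3}$, the probability that $|\Delta|>n\theta_M$ for some $M,U,U',a$ is at most
$$\sum_{M=1}^n4\exp\big((48-72)M(n/M)^{1/3}\big)\le\sum_{M\ge1}4e^{-24M}<1 .$$
Fix successors for which this never happens.

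By (P1), the sets $\mathcal S$, $\{V>t\}$ and $\{g(\cdot,a)>t\}$ belong to $\mathcal I_M$. Let $g_R$ be $g$ clipped to $[-R,R]$. The identities
$$V=\int_0^1\mathbf 1\{V>t\}\,dt,\qquad g_R=-R+\int_{-R}^R\mathbf 1\{g>t\}\,dt$$
give $|\langle g_R,y-\bar y\rangle|\le3R\theta_M$. Also $|g-g_R|\le g^2/R$ and $|y-\bar y|\le1$, so $|\langle g-g_R,y-\bar y\rangle|\le9/R$. Taking $R=(n/M)^{1/6}$ finishes the proof. ∎

These successors complete the definition of $\mathcal M^L$.

### A.2 Proof for Theorem 1

*Proof of (i)–(iii).* Part (i) follows from the counts above and Lemma 1.

The start site is never re-entered, so every return-to-go equals the immediate reward. In particular $Q^*=r$ and $J^*=1/2$. The function $\chi(s)=\mathrm{ReLU}(2-s)-\mathrm{ReLU}(1-s)$ is the indicator of the start site, and $r(s,a)=\frac12\chi(s+2a)$. This proves (ii).

In the RCSL dataset, the mean action given $(s,g)$ is $\frac12+\frac12\chi(s)-2\,\mathrm{ReLU}(g)$. This is a three-neuron network, so every least-squares solution of width at least $3$ agrees with it on the data. At a start state with $g=1/2$ it outputs the optimal action $0$. ∎

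Part (iv) needs two facts about splines. To *patch* a spline on a closed interval, replace it there by another spline and reconnect the pieces linearly just outside the interval, leaving its values at all other states unchanged. This removes the old kinks in the interval. It adds the interior kinks of the replacement and at most four more.

For a target $\bar y:E\to[0,1]$, let
$$\mathrm{err}(\psi)=\frac1n\sum_{s\in E}(\psi(s)-\bar y(s))^2 .$$

**Lemma 2.** Let $q,t\ge1$ be integers. If $\psi$ has at most $q+t$ kinks, then some $\psi'$ with at most $q$ kinks has $\mathrm{err}(\psi')\le\mathrm{err}(\psi)+10t/q$.

*Proof.* If $q<t+4$, take $\psi'=0$. If $\psi$ has at most $q$ kinks, take $\psi'=\psi$. Otherwise form $\lfloor q/(t+4)\rfloor$ disjoint groups of $t+4$ consecutive kinks. The closed interval spanned by one of the groups contains at most $2n(t+4)/q\le10nt/q$ states. Patch with zero on that interval. This removes at least $t$ kinks overall and increases the squared error at each affected state by at most $1$. ∎

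On $E$, the averaged target does not depend on the action. It equals $A=\gamma V[X_\emptyset]$ on shoulders and zero elsewhere. A spline $\phi$ *fits* a gadget if each of its six non-hub sites contains a state with $|\phi-\bar y|\le0.1$.

**Lemma 3.** Suppose $A\ge3/4$ and $\phi$ fits a gadget. Then $\phi$ has at least three kinks in the interval spanned by the gadget. It has at least four if $\phi<1$ at some state of the hub.

*Proof.* Choose states $x_{-3}<\dots<x_3$, one per site, where $x_0$ is any hub state and the others witness the fit. Consecutive distances lie in $[0.99,1.01]$. The six consecutive increments of $\phi$ satisfy
$$|\Delta_1|,|\Delta_6|\le0.2,\qquad\Delta_2\ge0.55,\qquad\Delta_5\le-0.55 .$$
Comparing chord slopes gives a convex kink in each of $(x_{-3},x_{-1})$ and $(x_1,x_3)$, and a concave kink in $(x_{-2},x_2)$.

If $\phi(x_0)<1$, then also $\Delta_3\le0.35$ and $\Delta_4\ge-0.35$. This gives a concave kink in each of $(x_{-2},x_0)$ and $(x_0,x_2)$. ∎

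**Notation for a run.** Let $p_*$ be a sufficiently large absolute integer. Constants in $O(\cdot)$ below do not depend on it. Set $u_*=2^{p_*}$, $m_*=2^{u_*}$ and $c=2^{-38-u_*}$, so that all widths in (iv) lie in $[2^{u_*},2^{L-u_*}]$.

Fix a run as in (iv). Put $m_0=m_1$, so that $Q_0\in\mathcal F_{m_0}$, and define
$$\ell_k=\lceil\log_2m_k\rceil,\quad u_k=\min(\ell_k,L-\ell_k),\quad b_k=\lfloor\log_2u_k\rfloor,\quad p_k=\min(b_k,b_{k-1}).$$
Thus $b_k$ measures how far the width is from both ends of its range, and $p_k\ge p_*$. Let
$$D(b)=2b+17,\qquad\sigma_k=2^{-2^{p_k}/6},\qquad\varepsilon_k=10^{-3}\,2^{-D(p_k)} .$$
Here $\sigma_k$ will control the accuracy of iteration $k$, and $D(p_k)$ is the depth to which we use it. The definitions give
$$m_k^{-1/2}+\big(\max(m_k,m_{k-1})/n\big)^{1/6}+2^{-u_k}+1/n=O(\sigma_k).\tag{1}$$
Since $\sigma_k$ is doubly exponentially small in $p_k$, we can choose $p_*$ so that
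$$16^{D(p_k)}\sigma_k\ \text{ is below any prescribed positive absolute constant for all }k.\tag{2}$$

Let $\bar y_k$ be the averaged target of iteration $k$, and define $\mathrm{err}$ using it. Let $\phi_k$ be a slice $Q_k(\cdot,a)$ with the smaller value of $\mathrm{err}$. The next lemma removes the coupling between the two actions.

**Lemma 4.** For every integer $t\ge0$ and every spline $\psi$ with at most $m_k+t$ kinks,
$$\mathrm{err}(\phi_k)+\frac1{2n}\sum_{s\notin E,\,a}\big(Q_k(s,a)-\bar y_k(s,a)\big)^2\le\mathrm{err}(\psi)+O(\sigma_k+t/m_k).$$

*Proof.* Write $m=m_k$. Comparison with the zero network gives $\|Q_k-y_k\|^2\le2$, so $\|Q_k\|\le3$. Any $g\in\mathcal F_m$ with $\|g-\bar y_k\|\le1$ has $\|g\|\le2$. For such $g$, Definition 1, Lemma 1 and (1) give
$$\|Q_k-\bar y_k\|^2-\|g-\bar y_k\|^2=\|Q_k-y_k\|^2-\|g-y_k\|^2+2\langle Q_k-g,\,y_k-\bar y_k\rangle\le O(\sigma_k).$$
The zero network is one such $g$, so
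$$\|Q_k-\bar y_k\|^2\le\inf_{g\in\mathcal F_m}\|g-\bar y_k\|^2+O(\sigma_k).$$
The left side of the lemma is at most $\|Q_k-\bar y_k\|^2$. It remains to construct a good $g$.

Select the start site and all relays of depth at most $\lfloor\frac12\log_2m\rfloor$. At most $2\sqrt m$ sites are selected, and the other relays contain at most $n/\sqrt m$ states. Let $\psi_a$ equal $\bar y_k(\cdot,a)$ on the selected sites and zero on all other states. The averaged target is constant on each site, so $8\sqrt m$ kinks suffice for each $\psi_a$.

Use Lemma 2 to reduce $\psi$ to $m-\lceil16\sqrt m\rceil-10\ge m/2$ kinks. Then patch it with zero on the interval spanned by $\mathcal S\setminus E$, and call the result $\psi'$. By (P2), $g(s,a)=\psi'(s)+\psi_a(s)$ lies in $\mathcal F_m$. It satisfies
$$\|g-\bar y_k\|^2\le\mathrm{err}(\psi)+O\big((t+\sqrt m)/m\big)+m^{-1/2},$$
and (1) finishes the proof. ∎

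**Lemma 5.** Let $X$ be the start site or a relay of depth at most $D(p_k)$. For each action $a$, the average of $|Q_k(\cdot,a)-\bar y_k(\cdot,a)|$ over $X$ is at most $\varepsilon_k$. If an action at $X$ has destination $Z$, then
$$V_k[X]\ge V_{k-1}[Z]-(1-\gamma)-\varepsilon_k .$$

*Proof.* Apply Lemma 4 with $\psi=\phi_k$ and $t=0$. It shows that the total squared error outside $E$ is $O(n\sigma_k)$. Since $|X|\ge4^{-D(p_k)}n/4$, the average absolute error on $X$ is $O(2^{D(p_k)}\sqrt{\sigma_k})$. By (2), this is at most $\varepsilon_k$.

Because $\bar y_k\in[0,1]$, we have $V_k(s)\ge\bar y_k(s,a)-|Q_k(s,a)-\bar y_k(s,a)|$. Average this over $X$ and use $\bar y_k(s,a)=\gamma V_{k-1}[Z]\ge V_{k-1}[Z]-(1-\gamma)$. ∎

The main step shows that minimizing the loss forces an overshoot.

**Lemma 6.** If $V_{k-1}[X_\emptyset]\ge0.8$ and $b_k\le b_{k-1}$, then some codeword $v$ with $|v|\le D(b_k)$ has $V_k[X_v]\ge0.96$.

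*Proof.* Drop the subscript $k$, and note that $p=b$. Since $\gamma\ge0.99$, we have $3/4\le A\le1$.

Every scale $j\in[\ell-u,\ell]$ has $\rho(j)\le2u+1<2^{b+2}$, and hence $d(j)\le D(b)$. For these scales,
$$W_j:=2^jw_j/n\ge4^{-D(b)} .$$
By (2), $\sigma/W_j$ is smaller than any fixed positive constant.

Let $\alpha=1/200$. Call scale $j$ *good* if $\phi$ fits all but at most $\alpha2^j$ of its gadgets, and *bad* otherwise. An unfitted gadget of scale $j$ has a non-hub site on which every error exceeds $0.1$. We *repair* the gadget by patching that site with its target. A repair adds at most four kinks and reduces $\mathrm{err}$ by at least $w_j/(100n)$.

*Scale $\ell$ is bad.* Otherwise Lemma 3 gives $\phi$ at least $3(1-\alpha)2^\ell>m$ kinks, contradicting (P1).

*Scale $\ell-u$ is good.* Otherwise repair all its unfitted gadgets. This adds at most $4\cdot2^{\ell-u}\le8m2^{-u}$ kinks and reduces $\mathrm{err}$ by at least $\alpha W_{\ell-u}/100$. Lemma 4 and (1) then give $W_{\ell-u}=O(\sigma)$, a contradiction.

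Hence some $j\in[\ell-u,\ell-1]$ is good while $j+1$ is bad. Suppose that more than $7\alpha2^j$ fitted gadgets of scale $j$ have a hub state with $\phi<1$. By Lemma 3, the interval spanned by scale $j$ contains at least
$$3(1-\alpha)2^j+7\alpha2^j=(3+4\alpha)2^j$$
kinks of $\phi$. We modify $\phi$ in two steps.

1. Patch this interval with the sum of the tents $A(2-|s-x|)_+$, where $x$ ranges over the hub positions of scale $j$. At most $m-4\alpha2^j+4$ kinks remain. The error is at most $1/n$ on feet and shoulders and at most $2$ on hubs. Thus $\mathrm{err}$ increases by at most $n^{-2}+4^{-11}W_j$.
2. Repair $\lceil\alpha2^j\rceil$ gadgets of the bad scale $j+1$. This adds at most $4\alpha2^j+4$ kinks. Since $w_{j+1}\ge w_j/32$, it reduces $\mathrm{err}$ by at least $\alpha W_j/3200$.

The resulting spline $\psi$ has at most $m+8$ kinks, and
$$\mathrm{err}(\psi)\le\mathrm{err}(\phi)+n^{-2}-10^{-6}W_j .$$
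Lemma 4 and (1) again give $W_j=O(\sigma)$, a contradiction.

Therefore $\phi\ge1$ on the whole hub in at least $(1-8\alpha)2^j=0.96\cdot2^j$ gadgets of scale $j$. On these hubs $V_k=1$, so the codeword of $j$ has the required properties. ∎

*Proof of (iv) in Theorem 1.* Let $x_k=V_k[X_\emptyset]$, $\delta_k=1-\gamma+\varepsilon_k$ and $D_{\max}=2\log_2L+15$. Since $u_k\le L/2$, we have $D(b_k)\le D_{\max}$. The hypothesis on $H$ gives $D_{\max}(1-\gamma)\le0.01$. Lemma 5, applied to action $0$ at the root, gives
$$x_k\ge x_{k-1}-\delta_k .\tag{3}$$

We show that if $x_{k_0}\ge0.9$, then $x_k$ stays at least $0.86$ until a later time at which it is again at least $0.9$. Since $x_0=1$, this implies $x_k\ge0.86$ for all $k$.

*An overshoot occurs.* Let $k_1$ be the first $k>k_0$ with $b_k\le b_{k-1}$. The integers $b_{k_0},\dots,b_{k_1-1}$ strictly increase, so $k_1$ exists and $k_1-k_0\le D_{\max}$. The values $p_k=b_{k-1}$ for $k_0<k<k_1$ are distinct, so
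$$\sum_{k_0<k\le k_1}\delta_k\le0.01+0.003<0.02 .$$
By (3), $x_k\ge0.88$ for $k_0\le k\le k_1$. Lemma 6 now gives a word $v_{k_1}$ with $|v_{k_1}|\le D(p_{k_1})$ and $V_{k_1}[X_{v_{k_1}}]\ge0.96$.

*An overshoot reaches the root.* For $k>k_1$, as long as $v_{k-1}$ is nonempty, we construct a strictly shorter prefix $v_k$ of a codeword such that
$$|v_k|\le D(p_k),\qquad V_k[X_{v_k}]\ge0.96-\sum_{k_1<i\le k}\delta_i .\tag{4}$$
Over the steps already constructed, the lengths $|v_i|$ are distinct and $\varepsilon_i\le10^{-3}2^{-|v_i|}$. There are at most $D_{\max}$ such steps, so their $\delta_i$ sum to at most $0.02$. By (3), the root value remains at least $0.86$ throughout them. The next step has two cases.

- If $|v_{k-1}|\le D(b_k)$, then $|v_{k-1}|\le D(p_k)$, because also $|v_{k-1}|\le D(p_{k-1})\le D(b_{k-1})$. Delete the last bit of $v_{k-1}$ to obtain $v_k$. Lemma 5 gives (4).
- Otherwise $D(b_k)<|v_{k-1}|\le D(b_{k-1})$, so $b_k<b_{k-1}$ and $p_k=b_k$. Let $v_k$ be the codeword from Lemma 6. It is shorter than $v_{k-1}$ and satisfies (4).

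The word eventually becomes empty, and (4) then gives $x_k\ge0.94$. This proves that $x_k\ge0.86$ for all $k$.

*Value error.* On the root, $Q^*=0$ and $\sum_aQ_k(s,a)^2\ge V_k(s)^2$. Hence
$$\|Q_k-Q^*\|^2\ge0.86^2\,\frac{n_0}{2n}>0.09 .$$

*Policy error.* At the start site, the averaged target is $1/2$ for action $0$ and $\gamma x_{k-1}\ge0.85$ for action $1$. A greedy policy can choose action $0$ only where the two absolute errors sum to at least $0.35$. By Lemma 5 and Markov's inequality, this happens at a fraction at most $0.002/0.35<0.01$ of the start states. Action $1$ has return zero, so $J(\pi_k)\le J^*/100$. ∎

## B Proofs for Section 3.2

### B.1 Proof of Theorem 2

**Clipping.** Let $f\in\mathcal F_m$ with $m\ge\kappa$, and let $t>0$. Define
$$f^t=Q^*+\mathrm{clip}_{[-t,t]}(f-Q^*).$$
For each action, the kinks of $f$ and $Q^*$ divide the line into at most $2m+1$ intervals. Clipping adds at most two kinks in each. Every slice of $f^t$ therefore has at most $6m+2$ kinks, and (P2) gives $f^t\in\mathcal F_{22m}$.

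**One iteration.** Condition on the past, so that $y_k$ is fixed. Let $z=y_k-Q^*$. Since $V_{k-1}$ and $V^*$ take values in $[0,1]$, we have $|z|\le\gamma$.

Let $\lambda_j$ be the infimum of $\|f-y_k\|^2$ over $\mathcal F_{22^j\kappa}$. Then $1\ge\lambda_0\ge\lambda_1\ge\dots\ge0$. By Definition 1 and telescoping,
$$\mathbb E\big[\|Q_k-y_k\|^2-\|Q_k^t-y_k\|^2\big]\le\frac1N\sum_{j<N}\big(\lambda_j-\lambda_{j+1}+22^{-j}\big)\le\frac3N=:\delta .$$

Put $e=Q_k-Q^*$, $e_t=(|e|-t)_+$ and $z_t=(|z|-t)_+$. Pointwise,
$$(Q_k-y_k)^2-(Q_k^t-y_k)^2=e_t\big(|e|+t-2z\,\mathrm{sgn}\,e\big)\ge e_t(e_t-2z_t)\ge\tfrac12e_t^2-2z_t^2 .$$
Writing $G_k(t)=\mathbb E\|(|Q_k-Q^*|-t)_+\|^2$ and averaging over the past, we obtain
$$G_k(t)\le4\,\mathbb E\|z_t\|^2+2\delta .$$

**Value error.** Since $z_\gamma=0$, we have $G_k(\gamma)\le2\delta$. At terminating pairs $z=0$. At other pairs, with $s'=\mathcal T(s,a)$,
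$$z_{\gamma t}(s,a)\le\max_{a'}\big(|Q_{k-1}(s',a')-Q^*(s',a')|-t\big)_+ .$$
The in-degree bound now gives $G_k(\gamma t)\le4C\,G_{k-1}(t)+2\delta$. The bound on $\mu$ forces $C\ge1$, so for $k\ge i$,
$$G_k(\gamma^i)\le2\delta\sum_{l<i}(4C)^l\le(4C)^i\delta\le\frac{\gamma^{2i}}{2C^i}.$$
Therefore $\mathbb E\|Q_k-Q^*\|\le\gamma^i+G_k(\gamma^i)^{1/2}\le2\gamma^i$.

**Policy error.** Under any policy, each state has probability at most $C^{h+1}/n$ at time $h$, by induction on $h$. Telescoping $V^*$ along the trajectory of $\pi_k$ gives
$$J^*-J(\pi_k)=\sum_{h\ge0}\gamma^h\,\mathbb E_{\pi_k}\big[V^*(s_h)-Q^*(s_h,a_h)\big],$$
where terms after termination are zero. Each bracket is at most $1$. By greediness, it is also at most $2\max_a|Q_k-Q^*|(s_h,a)$. For $h<i$, its expectation over both the widths and the trajectory is thus at most
$$2\gamma^i+2\big(2C^iG_k(\gamma^i)\big)^{1/2}\le4\gamma^i .$$
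The terms with $h\ge i$ sum to at most $H\gamma^i$. The total is at most $5H\gamma^i$. ∎

### B.2 Proof of Corollary 1

For the lower bound, apply Theorem 1 with $L=\lfloor2^{(H/100-15)/2}\rfloor$. It gives $m(H)>cn=\exp(\exp(\Omega(H)))$.

For the upper bound, apply Theorem 2 with $\kappa=m_*$ and $i=\lceil3H\rceil$. Then $2\gamma^i\le2e^{-3}<0.1$ and $N=\exp(O(H))$, so all widths are at most $\exp(\exp(O(H)))$. If every run with widths in $[m_*,cn]$ keeps value error at least $0.3$, this bound must exceed $cn$. Hence $H=\Omega(\log\log n)$.

For a fixed policy error $\epsilon>0$, take $i=\lceil H\ln(10H/\epsilon)\rceil$ instead. The expected policy error is at most $\epsilon/2$, and the widths are at most $\exp(\exp(O(H\log H)))$. The same comparison gives $H=\Omega(\log\log n/\log\log\log n)$.

These estimates of $N$ assume $\gamma\ge1/2$. For $\gamma<1/2$, the proof of Theorem 2 applies with the thresholds $2^{-i}$ in place of $\gamma^i$ and with $N=\lceil6(4C)^{2i}\rceil$. Widths independent of $n$ then suffice, so neither failure can occur for large $n$. ∎
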